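# Polarization reduction in dense groups: the second-order term of the domination bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum-cardinality edge addition problem asks for the fewest new edges that bring every vertex of a group $A$ within distance $D$ of the rest of a network. We determine, up to a constant factor, the second-order term of its worst-case optimum as a function of the density of the group. Suppose that each vertex of $A$ has at least $k$ vertices of $A$ within distance $D-1$. For large $k$, we prove that $(\ln k-c\ln\ln k)|A|/k$ edges suffice, where $c>0$ is a small absolute constant. For each fixed $D\ge2$, some such groups need $(\ln k-2\ln\ln k-O(1))|A|/k$ edges.

The upper bound comes from a theorem on domination: every graph with $n$ vertices and sufficiently large minimum degree $\delta$ has a dominating set of size at most $(\ln\delta-c\ln\ln\delta)n/\delta$. This improves the classical bound of Arnautov, Payan, and Lovász by a term of the best possible order, with no assumption on girth, codegrees, or regularity.

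*Keywords:* polarization; edge addition; domination number; minimum degree; probabilistic method

## 1. Motivation

Interian et al. (2021) proposed to treat a polarized network by the smallest possible intervention. In their minimum-cardinality edge addition problem (MinCEAP), edges are added until each member of a group is within distance $D$ of a nonmember. Their experiments led them to conclude that denser groups need fewer new edges. We ask how much density alone guarantees. Earlier work on reducing distances by edge additions, such as Demaine and Zadimoghaddam (2010) and Bilò et al. (2012), concentrates instead on approximability.

For an isolated group and $D=2$, this is the classical problem of bounding the domination number by the minimum degree $\delta$. Arnautov (1974), Payan (1975), and Lovász (1975) showed that
$$\frac{1+\ln(\delta+1)}{\delta+1}\,n$$
vertices suffice. The bound is one of the opening examples of Alon and Spencer (2016), and its leading term is best possible (Alon, 1990; Alon and Wormald, 2010).

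Refinements were given by Clark et al. (1998), Biró et al. (2012), and Bujtás and Klavžar (2016). The published bounds that we know for general graphs either concern small $\delta$ or retain the form $(\ln\delta+O(1))n/\delta$. Random graphs, on the other hand, only require about $(\ln\delta-2\ln\ln\delta)n/\delta$ vertices; see Glebov et al. (2015). Semirandom methods improve simple probabilistic bounds of this kind when short cycles are absent or codegrees are small (Ajtai et al., 1982; Rödl, 1985; Vu, 2000). Such assumptions are unsuitable for social groups, whose members share many neighbors.

In this work, we prove that a saving of order $\ln\ln\delta$ is available in every graph. More generally, suppose that every vertex has at least $k$ neighbors in a symmetric relation on $n$ vertices. For large $k$, there is a cover of size at most
$$(\ln k-c\ln\ln k)\,\frac nk .$$
Consequently, for each fixed $D\ge 2$, the worst-case optimum of MinCEAP is $(\ln k-\Theta(\ln\ln k))/k$ edges per member, among groups in which each member has at least $k$ members within distance $D-1$. The result is asymptotic, and our constant $c$ is very small.

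Section 2 relates MinCEAP to domination and gives the lower bound. The construction behind the upper bound is developed in Section 3. The main theorem and its consequences are proved in Section 4. Section 5 lists the questions that remain.

## 2. Problem formulation and lower bound

### 2.1. Basic assumptions

Graphs are finite and undirected. The problem of Interian et al. (2021) is the following.

**Minimum-cardinality edge addition problem (MinCEAP)**

*Instance:* A graph $G$, a nonempty proper subset $A$ of its vertices, and an integer $D\ge2$.

*Goal:* Add as few edges as possible so that each vertex of $A$ is at distance at most $D$ from some vertex outside $A$.

We denote the optimum by $\mathrm{opt}$. The group $A$ is *isolated* if no edge of $G$ leaves it. It is *$k$-dense* if each ball
$$N(v)=\{u\in A: d_G(u,v)\le D-1\},\qquad v\in A,$$
has at least $k$ elements.

A *neighborhood system* on a finite set $V$ is a family of sets $N(v)\subseteq V$ such that $u\in N(v)$ if and only if $v\in N(u)$. A set $Z$ *covers* $v$ if it meets $N(v)$, and is a *cover* if it covers all of $V$. The balls above form a neighborhood system on $A$. So do the closed neighborhoods of a graph, and so do its open neighborhoods.

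The next observation is essentially Lemma 2.1 of Interian et al. (2021).

**Lemma 2.1.** *The optimum of MinCEAP is at most the minimum size of a cover for the balls $N(v)$. Equality holds if $A$ is isolated.*

*Proof.* Joining the vertices of a cover to one outside vertex gives a feasible solution.

Conversely, let $A$ be isolated and consider a feasible solution. Take a shortest-path forest directed toward the complement of $A$. The path from each $v\in A$ uses a new edge, and the tail of its first new edge belongs to $N(v)$. Hence the tails of the new edges in the forest form a cover. □

### 2.2. Approach

The classical proof samples about $(n/k)\ln k$ vertices and then covers the remaining vertices one at a time. We stop sampling earlier and cover the remaining vertices in sets whose size is a small power of $\ln k$. There are three steps.

First, symmetry deals with heavily overlapping neighborhoods. A vertex whose neighborhood resembles many others is cheap to cover. If the other vertices have few neighbors among themselves, a nonuniform sample already gives the saving.

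Second, we must keep the uncovered vertices from clustering. We use the end of the sampling process to compensate for earlier fluctuations in certain spectral directions. Linear feedback of this kind is familiar in discrepancy theory; see, for example, Alweiss et al. (2021).

Third, we carry a fractional cover by small sets through the last part of the process. Here we use a hierarchy of codegree bounds, an idea from Kim and Vu (2000) and Vu (2000), and exponential supermartingales in the manner of Freedman (1975).

### 2.3. Lower bound

The lower bound is a standard first-moment argument, included for completeness.

**Proposition 2.2.** *For each fixed $D\ge2$ and all large $k$, there is an isolated $k$-dense group with $\mathrm{opt}\ge(\ln k-2\ln\ln k-O(1))|A|/k$.*

*Proof.* Put $T=\ln k$, $q=D-1$, $n=\lceil kT\rceil$, and $d=(k(1+2/T))^{1/q}$. Let $A$ span a binomial random graph with $n$ vertices and edge probability $p=d/n$. Add one isolated outside vertex.

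Apply Chernoff's inequality to the successive levels of a breadth-first search from each vertex. With probability $1-o(1)$, all spheres of radius $i<q$ have $(1+o(1/T))d^i$ vertices, and all spheres of radius $q$ have at least
$$(1-o(1/T))\,n(1-e^{-d^q/n})\ge k$$
vertices.

Let $x=T-2\ln T-C$, where $C$ is a large constant, and fix a set $Z$ of size $s=\lfloor xT\rfloor$. Expose a breadth-first search from $Z$ to depth $q-1$. On the event above, it reaches at most $(1+1/T)sd^{q-1}=o(n)$ vertices.

Condition on any search outcome satisfying this bound. Each unreached vertex then independently has no neighbor in the last level with probability at least
$$(1-p)^{(1+1/T)sd^{q-1}}\ge e^{-x-O(1)}.$$
Thus $Z$ is a cover with conditional probability at most $\exp(-T^3e^{C-O(1)})$. There are at most $n^s\le e^{2T^3}$ choices for $Z$. For large $C$, some $k$-dense outcome therefore has no cover of size $s$, and Lemma 2.1 applies. □

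## 3. Construction of a small cover

Fix a neighborhood system on $n$ vertices with $|N(v)|\ge k$ for every $v$. Throughout, $k$ is sufficiently large, and asymptotic estimates are uniform in the system. For a function $f$ on $V$, write $f(S)=\sum_{v\in S}f_v$. Set
$$T=\ln k,\qquad L=n/k,\qquad t=\lfloor T^{1/3000}\rfloor,\qquad \eta=T^{-1/4},\qquad \Phi=t^{1/8}L.$$
Note that $\sqrt\eta\le t^{-375}$.

### 3.1. Instance transformation

We divide the vertices into three classes.

- A vertex $v$ is *large* if $|N(v)|>4k$.
- Two nonlarge vertices $u,v$, possibly equal, are *partners* if $|N(u)\cap N(v)|\ge\eta k$. A nonlarge vertex is *twinned* if it has at least $ke^{-1/\eta}$ partners.
- All other vertices are *plain*.

Let $kd_v$ be the number of plain vertices in $N(v)$. Let $B$ be the set of plain vertices with $d_v<t^{-1/2}$. The first lemma chooses sampling intensities that take care of $B$.

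**Lemma 3.1.** *There are numbers $z_u\ge T/(2k)$ with*
$$z(V)\le\Big(T-\frac{\ln t}{80}+1\Big)L$$
*such that the numbers $w_v=e^{-z(N(v))}$ satisfy*
$$w(B)\le L,\qquad w(V)\le\Phi,\qquad \sum_v w_v^2\le t^{1/4}L/k.$$

*Proof.* Put $\mu=t^{1/4}$. Let $c_v=1$ on $B$ and $c_v=1/\mu$ elsewhere. Choose $z^*\ge0$ minimizing
$$z^*(V)+\sum_v c_ve^{-z^*(N(v))},$$
and put $y_v=c_ve^{-z^*(N(v))}$. The optimality conditions give $y(N(u))\le1$, with equality if $z_u^*>0$. Summing over $u$ gives $y(V)\le L$. They also give
$$z^*(V)=\sum_v y_v\,z^*(N(v))=Ty(V)-\sum_vy_v\ln(ky_v)-y(V\setminus B)\ln\mu .$$

We claim that $z^*(V)\le(T-\frac1{10}\ln\mu+1)L$. Suppose otherwise. Since $y_v\ln(ky_v)\ge-1/k$, we obtain
$$T(L-y(V))+\sum_v y_v\max\{0,\ln(ky_v)\}+y(V\setminus B)\ln\mu<\tfrac1{10}L\ln\mu.$$
Let $B'=\{v\in B:ky_v\le\mu\}$. It follows that $y(V\setminus B')<L/10$ and $\mu(L-y(V))=o(L)$. Moreover,
$$\sum_{v\in B'}y_v\big(1-y(N(v))\big)\le\frac\mu k\sum_{v\in V}\big(1-y(N(v))\big)\le\mu(L-y(V)).$$
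Thus $\sum_{v\in B'}y_v\,y(N(v))\ge0.8L$.

However, each $v\in B'$ has fewer than $kt^{-1/2}$ neighbors in $B'$. By symmetry of the system,
$$\sum_{v\in B'}y_v\,y(N(v))\le\mu t^{-1/2}L+\sum_{u\notin B'}y_u\,y(N(u))\le(t^{-1/4}+0.1)L.$$
This contradiction proves the claim.

Finally, take $z_u=z_u^*/2+T/(2k)$. The bound on $z(V)$ follows from the claim. We have $w_v^2\le y_v/(kc_v)$, so the sum of $w_v^2$ is at most $L/k$ over $B$ and at most $\mu L/k$ over $V$. The Cauchy–Schwarz inequality gives the remaining bounds. □

From now on, put $x_u=z_u/T$ and $\lambda_v=x(N(v))$. Then $x_u\ge1/(2k)$ and $\lambda_v\ge1/2$. Large vertices have $\lambda_v>2$. The main part of the construction concerns
$$P=\{v\text{ plain}: v\notin B,\ \lambda_v\le2,\ w_v\le t/k\}.$$

### 3.2. Sampling with a correction

Set
$$g=8\ln t,\qquad \beta=t^{120},\qquad r=\beta t.$$
Choose $\Delta\in[r^3,2r^3]$ so that $m=(T-r)/\Delta$ is an integer. This is possible because $r^3=o(T)$.

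There are $m$ ordinary rounds, followed by a closing round. In ordinary round $i$, vertex $u$ is *drawn* $X_i(u)$ times. These variables are independent, and $X_i(u)$ is Poisson with mean $\Delta x_u$.

A vertex $v$ is *alive* until some vertex of $N(v)$ is drawn. Its *weight* at the start of round $i$ is the martingale
$$w_v(i)=w_v\,e^{(i-1)\Delta\lambda_v}\,\mathbf 1\{v\text{ is alive}\}.$$
We will also *buy* vertices. They belong to the final cover, but purchases do not change which vertices are called alive. A vertex of $P$ is *active* while it is alive and has not been retired by the rules below.

Use the inner product $\langle f,h\rangle=\sum_u x_uf(u)h(u)$. Let $a_v$ be the indicator of $N(v)$, and let $\theta_{uv}=\langle a_u,a_v\rangle$. At the start of round $i$, perform three steps.

**(a)** While the active vertices in some $N(u)$ have total weight at least $t$, buy $u$ and retire them.

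**(b)** For numbers $p_v\in[0,1]$ indexed by the active vertices, define operators and numbers by
$$M_if=\sum_{v\text{ active}}p_vw_v(i)\langle a_v,f\rangle a_v,\qquad \Pi_i=\beta M_i(I+\beta M_i)^{-1},\qquad \gamma_v(i)=\langle a_v,\Pi_ia_v\rangle.$$
The last definition applies to every $v\in V$. Choose $p$ so that
$$p_v>0\ \Rightarrow\ \Delta\gamma_v(i)\le g,\qquad p_v<1\ \Rightarrow\ \Delta\gamma_v(i)\ge g. \tag{1}$$
To obtain such a choice, minimize
$$\operatorname{tr}\big(M_i-\beta^{-1}\ln(I+\beta M_i)\big)-\frac g\Delta\sum_vp_vw_v(i)$$
over the cube. The partial derivative in $p_v$ is $w_v(i)(\gamma_v(i)-g/\Delta)$, so a minimizer satisfies (1).

**(c)** Put $\Lambda_v(i)=\Delta\sum_{l\le i}\gamma_v(l)$. Retire each active vertex with $\Lambda_v(i)\ge g$.

Every vertex still active after (c) has $p_v=1$. Let $\Gamma_i=\Delta\operatorname{tr}(M_i\Pi_i)$. Write $\mathbb P_v$ and $\mathbb E_v$ for probability and expectation conditional on $v$ being alive after all ordinary rounds.

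By (1), vertex $v$ contributes at most $w_v(i)\min\{\Delta\gamma_v(i),g\}$ to $\Gamma_i$. The minima add up to at most $2g$, up to and including the round of retirement. Since $\mathbb E[w_v(i)H]=w_v\mathbb E_vH$ for every $H$ known at the start of round $i$, we get
$$\mathbb E\sum_i\Gamma_i\le2g\Phi. \tag{2}$$

We will also use
$$\|M_i\|\le2t,\qquad \|\Pi_ia_v\|^2\le\gamma_v(i)\le\lambda_v,\qquad |(\Pi_ia_v)(u)|\le\sqrt{r\gamma_v(i)}. \tag{3}$$
The first bound follows from step (a) and the inequality $\langle a_v,f\rangle^2\le\lambda_v\sum_{u\in N(v)}x_uf(u)^2$. The second follows from $0\preceq\Pi_i\preceq I$. For the third, take $f=\mathbf 1_{\{u\}}/x_u$. Then $\langle f,\Pi_if\rangle\le\beta\langle f,M_if\rangle\le\beta t$, and Cauchy–Schwarz applies to $\langle f,\Pi_ia_v\rangle$.

Define
$$h_i(u)=\frac{X_i(u)}{x_u}-\Delta,\qquad Y_v(i)=\sum_{l\le i}\langle\Pi_la_v,h_l\rangle,\qquad \zeta=-\frac14\sum_{i\le m}\Pi_ih_i.$$
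In the closing round, draw each $u$ an independent Poisson number of times with mean
$$z'_u=x_u\max\{0,r+\zeta(u)\}.$$
Let $U$ be the set of vertices still alive afterward, and put $F_v=\exp(r\lambda_v-z'(N(v)))$. For any event $\mathcal E$ determined by the ordinary rounds,
$$\mathbb P(v\in U,\ \mathcal E)=w_v\,\mathbb E_v[F_v\mathbf 1_{\mathcal E}]. \tag{4}$$

The next lemma shows that the correction costs almost nothing, harms no vertex by more than a constant factor, and suppresses the vertices retired in (c).

**Lemma 3.2.** *The expected number of draws and purchases is at most $z(V)+o(L)$. Each vertex with $\lambda_v\le2$ satisfies*
$$\mathbb E_vF_v^2\le2,\qquad \mathbb E_v\big[F_v^2\,\mathbf 1\{\Lambda_v(m)\ge g\}\big]\le2t^{-2},$$
$$\mathbb P_v\big(\Lambda_v(m)<g,\ Y_v(m-1)<-3g\big)\le t^{-8}.$$

*Proof.* Each purchase retires weight at least $t$. By optional stopping, the expected number of purchases is at most $\Phi/t$.

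Each $h_i$ has mean zero and covariance $\Delta I$, and $\Pi_i$ is known before the draws of round $i$. Thus $\mathbb E\zeta=0$. Since $\operatorname{tr}\Pi_i^2\le\beta\operatorname{tr}(M_i\Pi_i)$, inequality (2) gives $\mathbb E\|\zeta\|^2\le\beta g\Phi$. Using $\max\{0,r+y\}\le r+y+y^2/(4r)$, we obtain
$$\mathbb E z'(V)\le r\,x(V)+g\Phi/t.$$
The ordinary rounds make $(T-r)x(V)$ draws in expectation, so the first assertion follows.

Under $\mathbb P_v$, the counts in $N(v)$ vanish and all other counts keep their distribution. If $|q(\Pi_ia_v)(u)|\le1$ for every $u$, the Poisson moment generating function and (3) give
$$\mathbb E_v\big[e^{q\langle\Pi_ia_v,h_i\rangle}\mid\text{earlier rounds}\big]\le e^{(q^2-q)\Delta\gamma_v(i)}. \tag{5}$$
Also, $F_v\le\min\{e^{Y_v(m)/4},e^{2r}\}$.

As long as $\Lambda_v(i)\le\Delta/r$, any $|q|\le1$ is allowed in (5). This condition is known before the draws of round $i$. Taking $q=1/2$ and stopping when the condition fails gives
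$$\mathbb E_v\big[F_v^2e^{\Lambda_v(m)/4}\,\mathbf 1\{\Lambda_v(m)\le\Delta/r\}\big]\le1.$$
The value $q=1/(2\sqrt r)$ is always allowed, and for this value $F_v^2\le e^{4r+qY_v(m)}$. Therefore
$$\mathbb E_v\big[F_v^2\,\mathbf 1\{\Lambda_v(m)>\Delta/r\}\big]\le\exp\Big(4r-\frac{\Delta}{4r^{3/2}}\Big)\le t^{-2}.$$
These two estimates prove the bounds involving $F_v$.

Finally, take $q=-1$ in (5). It shows that $e^{-Y_v(i)-2\Lambda_v(i)}$ is a supermartingale while $\Lambda_v(i)<g$. Markov's inequality bounds the last probability in the statement by $e^{-g}=t^{-8}$. □

A nonnegative vector $y$ *fractionally covers* $v$ if $y(N(v))\ge1$.

**Lemma 3.3.** *There is a random vector $y^{(1)}\ge0$ with $\mathbb Ey^{(1)}(V)\le L/t$ that fractionally covers all twinned vertices $v\in U$ with $\lambda_v\le2$, apart from $o(L)$ of them in expectation.*

*Proof.* Mark the draws of the ordinary rounds independently, so that each vertex receives a Poisson number of marks with mean $T/(3k)$. Call a nonlarge vertex $u$ *deficient* if the number of marks in $N(u)$ is at least $\eta T/6$ below its mean. That mean is at most $4T/3$. Poisson tail bounds show that $u$ is deficient with probability at most $\varepsilon=2e^{-\sqrt T/108}$.

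For each deficient $u$, add $2e^{1/\eta}/(\eta k^2)$ to $y^{(1)}$ on every vertex of $N(u)$. Then
$$\mathbb Ey^{(1)}(V)\le8\varepsilon e^{1/\eta}L/\eta\le L/t.$$
A twinned vertex is fractionally covered if at least half of its partners are deficient.

Let $u$ be a partner of $v$. Under $\mathbb P_v$, the mean number of marks in $N(u)$ drops by at least $\eta T/3$. Hence $u$ fails to be deficient with probability at most $\varepsilon$. By Markov's inequality, a twinned vertex $v$ fails to be fractionally covered with $\mathbb P_v$-probability at most $2\varepsilon$. The expected number of exceptions is at most $2\varepsilon e^{2r}\Phi=o(L)$. □

### 3.3. Sets with small codegrees

Call a vertex *good* if it is active after step (c) of round $m$ and $Y_v(m-1)\ge-3g$. This is known before the draws of round $m$. Write $\hat w_v=w_v(m)$, and define
$$\rho_{uv}(i)=\langle(I-\Pi_i)a_u,(I-\Pi_i)a_v\rangle.$$
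Since $0\preceq2\Pi_i-\Pi_i^2\preceq2\Pi_i$, we have
$$|\theta_{uv}-\rho_{uv}(i)|\le\gamma_u(i)+\gamma_v(i). \tag{6}$$
Put $J_{uv}(i)=\Delta\sum_{l<i}|\rho_{uv}(l)|$. A pair $(u,v)$ is *close* if $\Delta\theta_{uv}>4g$ or $J_{uv}(m)>1/t$. In particular, $(v,v)$ is close.

We show that close pairs carry little weight, and that tuples without close pairs are not greatly overrepresented.

**Lemma 3.4.** *We have $\mathbb E\sum\theta_{uv}\hat w_u\hat w_v\le t^{-11}\Phi$, where the sum runs over ordered close pairs of good vertices.*

*Proof.* Let $\sum^{(i)}$ denote summation over ordered pairs active after step (c) of round $i$, with each term multiplied by $w_u(i)w_v(i)$. An eigenvalue $\ell$ of $M_i$ contributes $\ell^2/(\ell+1/\beta)$ to $\operatorname{tr}(M_i\Pi_i)$. Consequently,
$$\sum\nolimits^{(i)}\rho_{uv}(i)^2\le\operatorname{tr}\big(M_i^2(I-\Pi_i)^4\big)\le\frac{\Gamma_i}{\beta\Delta},\qquad \sum\nolimits^{(i)}\theta_{uv}^2\le\operatorname{tr}M_i^2\le\frac{3t\,\Gamma_i}{\Delta}. \tag{7}$$

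First consider good pairs with $\Delta\theta_{uv}>4g$. By (6), $\rho_{uv}(m)\ge\theta_{uv}/2$, so $\theta_{uv}\le\Delta\rho_{uv}(m)^2/g$. By (7) and (2), their expected contribution is at most $2\Phi/\beta$.

For the other pairs, define
$$R_i=\sum\nolimits^{(i)}\mathbf 1\{\Delta\theta_{uv}\le4g\}\,\theta_{uv}\,e^{-\Lambda_u(i-1)-\Lambda_v(i-1)}\min\{1,tJ_{uv}(i)\}.$$
One round multiplies the conditional expectation of a product of two weights by $e^{\Delta\theta_{uv}}$. For the pairs in this sum, (6) gives
$$e^{\Delta(\theta_{uv}-\gamma_u(i)-\gamma_v(i))}\le1+e^{4g}\Delta|\rho_{uv}(i)|.$$
Retirements only remove terms. By Cauchy–Schwarz and (7), it follows that
$$\mathbb E[R_{i+1}-R_i\mid\text{rounds before }i]\le(t+e^{4g})\Delta\sum\nolimits^{(i)}\theta_{uv}|\rho_{uv}(i)|\le2t^{32}\sqrt{3t/\beta}\;\Gamma_i.$$
We have $R_1=0$. The remaining close pairs contribute at most $e^{2g}R_m$, whose expectation is $O(t^{-11.5}\ln t)\Phi$ by (2). □

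**Lemma 3.5.** *Let $C\subseteq P$ be a fixed set of $j\le t$ vertices. Let $\mathcal E_C$ be the event that they are all good and no two distinct ones are close. Then*
$$\mathbb E\Big[\mathbf 1_{\mathcal E_C}\prod_{v\in C}\hat w_v\Big]\le(t^{26}/k)^j.$$

*Proof.* Suppose that all of $C$ is active after step (c) of round $i$. Put $\alpha=\sum_{v\in C}a_v$ and $b=\Pi_i\alpha$. By (3), $|b|\le t\sqrt{rg/\Delta}\le t^{-2}$.

The conditional expectation of $e^{\langle b,h_i\rangle}\mathbf 1\{C\text{ stays alive}\}$ equals
$$\exp\Big(\Delta\sum_ux_u\big(\mathbf 1\{\alpha(u)=0\}e^{b(u)}-1-b(u)\big)\Big).$$
Since $-\mathbf 1\{\alpha>0\}\le\binom\alpha2-\alpha$, we have pointwise
$$\mathbf 1\{\alpha=0\}e^b-1-b\le-\alpha+\Big[\binom\alpha2-\alpha b+\frac{b^2}2\Big]+t^{-2}\Big[\binom\alpha2+\frac{b^2}2\Big].$$
Sum this inequality against $x$. Below, $\{u,v\}$ runs over the two-element subsets of $C$. The first bracket gives
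$$\sum_{\{u,v\}}\rho_{uv}(i)+\sum_{v\in C}\Big(\tfrac12\|\Pi_ia_v\|^2-\gamma_v(i)\Big)\le\sum_{\{u,v\}}|\rho_{uv}(i)|.$$
By (3) and (6), the second bracket gives at most $\sum_{\{u,v\}}|\rho_{uv}(i)|+2j\sum_{v\in C}\gamma_v(i)$.

It follows that
$$\prod_{v\in C}\Big(w_v(i)e^{Y_v(i-1)}\Big)\cdot\exp\Big(-2\sum_{\{u,v\}}J_{uv}(i)-\frac{2j}{t^2}\sum_{v\in C}\Lambda_v(i-1)\Big)$$
is a supermartingale, once it is set to zero when a member of $C$ retires. Its initial value is at most $(t/k)^j$. On $\mathcal E_C$, its value at $i=m$ is at least $e^{-(3g+2)j}\prod_{v\in C}\hat w_v$. The result follows from $e^{3g+2}\le t^{25}$. □

Given nonnegative numbers $\nu(Q)$ on the $t$-element sets $Q$ of good vertices, define normalized codegrees for nonempty sets $C$ of good vertices by
$$\kappa_C=\frac{\sum_{Q\supseteq C}\nu(Q)}{\prod_{v\in C}\hat w_v},\qquad \kappa_v=\kappa_{\{v\}}.$$

**Lemma 3.6.** *Before the draws of round $m$, one can choose $\nu$ with the following properties.*

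*(i) Each $Q$ with $\nu(Q)>0$ is contained in some $N(u)$.*

*(ii) We have $\kappa_v\le d_v\le4$, and $\kappa_C\le t^{-372(|C|-1)}$ whenever $2\le|C|\le t$.*

*(iii) We have $\mathbb E\sum_{v\text{ good}}\hat w_v(d_v-\kappa_v)=O(L/t^2)$.*

*Proof.* For $C\subseteq P$, let $kd_C$ count the plain vertices $u$ with $C\subseteq N(u)$. Call a set $C$ of size $j\in[2,t]$ *crowded* if $d_C>\eta^{(j-1)/2}$. This property is deterministic.

Fix a plain vertex $u$. It has fewer than $ke^{-1/\eta}$ partners, and $\sum_{u'}|N(u)\cap N(u')\cap P|\le16k^2$. Hence the sum of $d_C$ over ordered $j$-element subsets of $N(u)\cap P$ is at most
$$\frac1k\sum_{u'\text{ plain}}|N(u)\cap N(u')\cap P|^j\le k^j\big(16\eta^{j-1}+4^je^{-1/\eta}\big)\le17k^j\eta^{j-1}.$$
At most $17k^j\eta^{(j-1)/2}$ of these ordered subsets are crowded. Let $H_{u,j}$ be the sum of $\mathbf 1_{\mathcal E_C}\prod_{v\in C}\hat w_v$ over the crowded ones. Lemma 3.5 gives
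$$\mathbb EH_{u,j}\le17\,t^{26j-375(j-1)}. \tag{8}$$

Let $S_u$ be the total weight of the good vertices in $N(u)$. If $S_u\ge t^{-2}$, sample $t$ of them independently, with probabilities $\hat w_v/S_u$. Accept the sample if its entries are distinct and contain no crowded subset. Define
$$\nu(Q)=\sum_{u\text{ plain}:\,S_u\ge t^{-2}}\frac{S_u}{kt}\,\Pr(\text{the sample at }u\text{ is accepted and forms }Q).$$
Property (i) is immediate.

A given $j$-element set $C$ occurs in the sample at $u$ with probability at most $(t/S_u)^j\prod_{v\in C}\hat w_v$. Therefore $\kappa_C\le d_C\,t^{3(j-1)}$. Crowded sets have $\kappa_C=0$, so (ii) follows.

The sum in (iii) equals $k^{-1}\sum_{u\text{ plain}}S_u\Pr(\text{rejection at }u)$, where $S_u<t^{-2}$ counts as rejection. Such vertices $u$ contribute at most $L/t^2$. Every other rejected sample contains a close pair or a crowded subset without close pairs. Since $1/k\le2x_u$, these contribute at most
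$$2t^4\sum_{v,v'\text{ good and close}}\theta_{vv'}\hat w_v\hat w_{v'}+\frac1k\sum_{u\text{ plain}}\sum_{j=2}^tt^{3j}H_{u,j}.$$
Lemma 3.4 and (8) complete the proof. □

### 3.4. The last two rounds

Condition on everything before the draws of round $m$. Realize that round and the closing round in continuous time on $[0,s]$, where $s=\Delta+r\le3t^{363}$. Vertex $u$ is drawn at rate $\xi_u(\tau)$, equal to $x_u$ for $\tau\le\Delta$ and to $z'_u/r$ afterward. Extend the weights of good vertices by
$$\hat w_v(\tau)=\hat w_v\exp\Big(\int_0^\tau\xi(N(v))\Big)\mathbf 1\{v\text{ is alive at time }\tau\}.$$
In particular, $\hat w_v(s)=1/F_v$ for each good vertex $v\in U$.

Good vertices are *released* by two rules.

- Whenever the unreleased alive good vertices in some $N(u)$ reach total weight $t$, buy $u$ and release them.
- At time $\Delta$, release every good vertex with $z'(N(v))>4r$.

Thus $\xi(N(v))\le4$ until $v$ is released. Let $\hat W=\sum_{v\text{ good}}\hat w_v$. By optional stopping, the expected number of new purchases is at most $\hat W/t$.

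We use the standard change of intensity for point processes (Brémaud, 1981, Chapter VI). Suppose that $S(\tau)\subseteq V$ is predictable and $\xi(S(\tau))$ is bounded. Then
$$\mathbf 1\{\text{no vertex of }S(\tau')\text{ is drawn at time }\tau',\text{ for any }\tau'\le\tau\}\exp\Big(\int_0^\tau\xi(S(\tau'))\,d\tau'\Big) \tag{9}$$
is a martingale with mean one. Taking its final value as a density sets the rates in $S(\tau)$ to zero and leaves the other rates unchanged as functions of the history.

**Lemma 3.7.** *There are a random vector $y^{(2)}\ge0$ and random numbers $\kappa'_v$ with the following properties. Every good vertex that is never released satisfies $y^{(2)}(N(v))\ge\hat w_v(s)\kappa'_v$. Moreover, conditionally on the history before round $m$,*
$$\mathbb Ey^{(2)}(V)\le\frac{4\hat W}t,\qquad \mathbb E\sum_{v\text{ good, never released}}\hat w_v(s)|\kappa'_v-\kappa_v|\le\frac{9\hat W}{t^3}.$$

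*Proof.* For a set $C$ of good vertices, let $N_\tau(C)$ be the union of $N(v)$ over its members not released before time $\tau$. Let $W_C$ be the martingale (9) for $N_\tau(C)$, and let $\mathbb P^C$ be the corresponding measure.

For $C\subseteq Q$, let $W_{Q|C}$ be (9) for $N_\tau(Q)\setminus N_\tau(C)$. Then $W_Q=W_CW_{Q|C}$, and $W_{Q|C}$ is a $\mathbb P^C$-martingale.

To form $y^{(2)}$, put mass $\nu(Q)W_Q(s)$ on a vertex whose neighborhood contains $Q$, for each $Q$ with $\nu(Q)>0$. The expected total is
$$|\nu|:=\sum_Q\nu(Q)=\frac1t\sum_v\hat w_v\kappa_v\le\frac{4\hat W}{t}.$$

We next discard some sets $Q$ in order to control codegrees. Define
$$\kappa_C(\tau)=\frac{\sum_{Q\supseteq C,\ Q\text{ not discarded}}\nu(Q)W_{Q|C}(\tau)}{\prod_{v\in C}\hat w_v},\qquad K_j=8t^{-372(j-1)}.$$
Initially, $\kappa_C\le K_{|C|}/2$. If $\kappa_C(\tau)$ reaches $K_{|C|}$ while $W_C(\tau)>0$, we say that $C$ *overflows*, and we discard all $Q\supseteq C$. These processes have no upward jumps. Hence $\kappa_C(\tau)\le K_{|C|}$ whenever $W_C(\tau)>0$. Sets of size $t$ never overflow.

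Fix $C$ of size $j<t$ and work under $\mathbb P^C$. The process $Z=\kappa_C(\tau)/K_j$ is a martingale minus an increasing process that accounts for the discarded sets. Let $\pi_u(\tau)$ be the drop in $Z$ that a draw of $u\notin N_\tau(C)$ would cause.

A term $Q$ contributes to this drop only if $Q\setminus C$ contains an alive unreleased vertex $v\in N(u)$. For such a vertex, $\hat w_vW_{C\cup\{v\}|C}(\tau-)\le\hat w_v(\tau-)$. Summing over the alive unreleased good vertices $v\in N(u)\setminus C$, we obtain
$$\pi_u\le\frac1{K_j}\sum_v\hat w_vW_{C\cup\{v\}|C}(\tau-)\,\kappa_{C\cup\{v\}}(\tau-)\le\frac{tK_{j+1}}{K_j}=t^{-371}.$$
Each term is hit at rate at most $4t$, so $\sum_u\xi_u\pi_u\le4tZ$. Therefore
$$\sum_u\xi_u\pi_u^2\le4t^{-370}Z\le\frac{Z}{t^6s}. \tag{10}$$

Let $q(\tau)=8t-t\tau/s$. For $y\ge0$, we have $e^{-y}-1+y\le y^2/2$. By (10), the drift of $e^{qZ}$ is at most
$$e^{qZ}Z\Big(-\frac ts+\frac{32t^2}{t^6s}\Big)\le0.$$
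Thus $e^{qZ}-1$ is a nonnegative supermartingale. Stop it when $C$ overflows, just before the resulting discards. Since $Z(0)\le1/2$, convexity gives
$$\mathbb P^C(C\text{ overflows})\le\frac{e^{8tZ(0)}-1}{e^{7t}-1}\le e^{-2t}Z(0).$$

Charge each discarded set $Q$ the value of $\nu(Q)W_Q$ at the moment it is discarded. Each $Q$ has fewer than $2^t$ nonempty subsets. Hence the expected total charge is at most
$$\sum_C\Big(\prod_{v\in C}\hat w_v\Big)K_{|C|}\,\mathbb P^C(C\text{ overflows})\le e^{-2t}\sum_C\sum_{Q\supseteq C}\nu(Q)\le e^{-t}|\nu|. \tag{11}$$

Finally, put $\kappa'_v=\kappa_{\{v\}}(s)$. If $v$ is never released, then $\hat w_v(s)=\hat w_vW_{\{v\}}(s)$. The asserted lower bound on $y^{(2)}(N(v))$ follows.

Under $\mathbb P^{\{v\}}$, the martingale part of $\kappa'_v-\kappa_v$ has variance at most $K_1^2t^{-6}$ by (10). Its expected absolute value is therefore at most $8t^{-3}$. The expected losses from discards, multiplied by $\hat w_v$ and summed over $v$, equal $t$ times the expected total charge. By (11), they are at most $4e^{-t}\hat W$. Adding the two contributions proves the lemma. □

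## 4. Main results

### 4.1. The domination bound

**Theorem 4.1.** *There are absolute constants $c>0$ and $k_0$ with the following property. For $k\ge k_0$, every neighborhood system on $n$ vertices with $|N(v)|\ge k$ for all $v$ has a cover of size at most*
$$(\ln k-c\ln\ln k)\,\frac nk.$$
*One may take $c=10^{-6}$.*

*Proof.* Run the construction of Section 3, and take all drawn and bought vertices. Since $\mathbb E\hat W\le\Phi$, their expected number is at most $z(V)+o(L)$. They cover every vertex outside $U$. Put
$$y=y^{(1)}+2t^{3/4}y^{(2)}.$$
Lemmas 3.3 and 3.7 give $\mathbb Ey(V)=O(t^{-1/8}L)$.

Declare the following vertices of $U$ exceptional. In items 2–5, we consider only vertices with $\lambda_v\le2$.

1. *Vertices with $\lambda_v>2$.* Their expected number is at most $ne^{-2(T-r)}=o(L)$.

2. *Vertices in $B$, and vertices with $w_v>t/k$.* By Lemma 3.1, their total $w$-weight is at most $L+t^{-3/4}L$. By (4) and Lemma 3.2, their expected number is $O(L)$.

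3. *Twinned vertices not fractionally covered by $y^{(1)}$.* Their expected number is $o(L)$.

4. *Vertices of $P$ satisfying at least one of*
$$\Lambda_v(m)\ge g,\qquad Y_v(m-1)<-3g,\qquad F_v>t^{1/4},\qquad z'(N(v))>4r.$$
The last condition implies $F_v\le e^{-2r}$. By (4), Lemma 3.2, and Cauchy–Schwarz, their expected number is
$$O\big(t^{-1}+t^{-4}+t^{-1/4}+e^{-2r}\big)\Phi=o(L).$$

5. *Good vertices that are never released and have $F_v\le t^{1/4}$ and $\kappa'_v<t^{-1/2}/2$.* Each has $\hat w_v(s)\ge t^{-1/4}$. Since $d_v\ge t^{-1/2}$, each also satisfies
$$(d_v-\kappa_v)+|\kappa'_v-\kappa_v|\ge t^{-1/2}/2.$$
By Lemmas 3.6 and 3.7, their expected number is at most $2t^{3/4}\big(O(L/t^2)+9\Phi/t^3\big)=o(L)$.

Consider a nonexceptional vertex $v\in U$ that is not covered by a bought vertex. If it is twinned, then $y^{(1)}$ fractionally covers it. Otherwise, it is good and never released, and
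$$y(N(v))\ge2t^{3/4}\kappa'_v/F_v\ge1.$$

Now select each $u$ independently with probability $1-t^{-y_u}$. This selects at most $\mathbb Ey(V)\ln t=o(L)$ vertices in expectation. Each fractionally covered vertex is missed with probability at most $1/t$. Since $\mathbb E|U|=O(\Phi)$, the expected number missed in $U$ is $o(L)$.

Cover the missed and exceptional vertices individually. By Lemma 3.1, the resulting cover has expected size at most
$$z(V)+O(L)\le\Big(\ln k-\frac{\ln\ln k}{240000}+O(1)\Big)L.$$
For large $k$, some outcome satisfies the stated bound. □

**Corollary 4.2.** *Every graph with $n$ vertices and minimum degree $\delta\ge k_0$ has a total dominating set, and hence a dominating set, of size at most $(\ln\delta-c\ln\ln\delta)n/\delta$.*

*Proof.* Apply Theorem 4.1 to the open neighborhoods. □

Proposition 2.2 with $D=2$ shows that the term $c\ln\ln\delta$ has the best possible order.

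The theorem also improves the usual factor $1+\ln k$ for covering a finite abelian group by translates of a $k$-element set. See Bollobás et al. (2011) for background on that problem.

**Corollary 4.3.** *Let $S$ be a subset of size $k\ge k_0$ of an abelian group of order $n$. The group is covered by at most $(\ln k-c\ln\ln k)n/k$ translates of $S$.*

*Proof.* The sets $N(v)=\{u:u+v\in S\}=S-v$ form a neighborhood system. □

### 4.2. Polarized groups and interpretation

Let $\psi_D(k)$ be the supremum of $\mathrm{opt}/|A|$ over all instances of MinCEAP with distance bound $D$ and a $k$-dense group $A$.

**Theorem 4.4.** *For each fixed $D\ge2$ and all sufficiently large $k$,*
$$\frac{\ln k-2\ln\ln k-O(1)}k\le\psi_D(k)\le\frac{\ln k-c\ln\ln k}k.$$
*The upper bound holds for every $D\ge2$ as soon as $k\ge k_0$.*

*Proof.* Combine Lemma 2.1, Proposition 2.2, and Theorem 4.1. □

This also bounds a linear relaxation gap of the kind measured by Interian et al. (2021). Suppose that $A$ is isolated and that all its balls of radius $D-1$ have exactly $k\ge k_0$ vertices. The relaxation of their second formulation then reduces to minimizing $y(A)$ subject to $y\ge0$ and $y(N(v))\ge1$ for all $v\in A$. Its value is $|A|/k$. The integer optimum is therefore at most $\ln k-c\ln\ln k$ times the relaxed one, compared with the factor $1+\ln k$ of Lovász (1975).

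## 5. Concluding remarks

The worst-case cost of depolarizing a $k$-dense group is $(\ln k-\Theta(\ln\ln k))/k$ new edges per member. Random groups are thus extremal in the leading term, and in the second term up to a constant factor. The same statement holds for domination in graphs of large minimum degree.

Three questions remain. The first is the coefficient of $\ln\ln k$. We made no attempt to optimize the exponents, and the proof does not approach the value 2 suggested by random graphs. The second is whether a useful saving can be computed for networks of practical size: our threshold $k_0$ is very large, and we have not analyzed running times. The third is whether a saving of the same order holds in directed networks, where the symmetry used in Lemmas 3.1, 3.3, and 3.6 is unavailable.
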